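# A Short Proof of Identification for Rank-Dependent Peer Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herstad, Houndetoungan, and Shin identify a model in which a peer's influence depends on that peer's outcome rank. Their argument first establishes a unique equilibrium, through a case analysis of rank changes, and then forms moment conditions. We prove their theorem under the same assumptions without the first step. A one-line bound on the observed outcomes takes its place, and no Lipschitz estimate or fixed-point theorem is needed. We also prove their equilibrium result separately, by a counting argument with no cases.

## 1 Introduction

People seldom give all their friends equal weight. A student may try to keep up with the best of them, or may be content to match the typical one. Herstad, Houndetoungan, and Shin (2026), henceforth HHS, capture such behavior by giving each rank in the peer group its own coefficient. Ranks are themselves determined by outcomes, so the model is a nonlinear simultaneous system.

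HHS organize their identification argument in two steps. They first show that the best response is a contraction, so that the system has exactly one solution. They then take conditional expectations and invert a moment matrix. Almost all of the work lies in the first step, which tracks how peers trade places between two outcome profiles.

Our main contribution is a proof of the identification theorem that omits this step. The second step requires only that the observed outcomes satisfy the model and have finite conditional means. Finiteness holds because every ranked peer outcome is *somebody's outcome*, and so is no larger in absolute value than the most extreme outcome in the network. We never need to know who holds a given rank, or to compare two profiles.

Our second contribution is a short proof of the equilibrium result, which still matters for counterfactuals and for the coherence of the model. Counting the peers below a threshold removes all of the case analysis. The two proofs are independent and self-contained. Together they recover Theorem 1 and Proposition 1 of HHS in full, with coefficients of either sign, directed links, ties, and isolated units.

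The study of identification in the linear-in-means model goes back to Manski (1993) and, for networks, Bramoullé, Djebbari, and Fortin (2009). Among models with order statistics, the closest to HHS are the extreme-value model of Tao and Lee (2014) and the quantile model of Houndetoungan (2025). Wang, Huang, Lan, and Tsai (2026) and Tchuente (2026) give brief contraction arguments for related models, which we discuss in Section 3.2.

Our tools are classical. The bound on outcomes is the usual estimate for diagonally dominant systems (see Varah, 1975), and HHS use its homogeneous form in their supplement to invert a matrix. The counting argument is an instance of the principle that a monotone map commuting with the addition of constants is nonexpansive in the maximum norm (Crandall and Tartar, 1980; see also Blackwell, 1965). Using conditional means of regressors as instruments is standard (see Chamberlain, 1987). We claim only the shorter route to the results of HHS.

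Section 2 sets out the model. Section 3 states the theorem and compares the proofs, and Section 4 concludes. The Appendix contains all proofs.

## 2 Model

There are independent networks $g=1,\dots,m$, and network $g$ has finitely many units $i=1,\dots,n_g$. We drop the index $g$ in this section. The researcher observes outcomes $y_i\in\mathbb R$, covariates $\boldsymbol x_i\in\mathbb R^l$, and a binary adjacency matrix $\mathbf A=[a_{i,j}]$ with zero diagonal. Unit $j$ is a peer of $i$ when $a_{i,j}=1$, and links need not be reciprocated.

Unit $i$ has $d_i\le\bar d$ peers. Their outcomes, listed with multiplicity, are $\tilde y_{i,1}\le\dots\le\tilde y_{i,d_i}$, and their average covariate vector is $\bar{\boldsymbol x}_i$. The outcomes satisfy

$$
y_i=\sum_{k=1}^{d_i}\beta_{k,d_i}\,\tilde y_{i,k}+\alpha_i,
\qquad
\alpha_i=\boldsymbol x_i^\intercal\gamma+\bar{\boldsymbol x}_i^\intercal\delta+\varepsilon_i,
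\tag{1}
$$

where $\varepsilon_i$ is unobserved. If $d_i=0$, both the sum and $\bar{\boldsymbol x}_i$ are zero. We write $\mathbf y$ and $\boldsymbol\alpha$ for the stacked vectors and $\|\mathbf y\|_\infty=\max_i|y_i|$.

### 2.1 Microfoundations

Define

$$
BR_i(\mathbf y)=\sum_{k=1}^{d_i}\beta_{k,d_i}\,\tilde y_{i,k}+\alpha_i .
\tag{2}
$$

In the complete-information game of HHS, unit $i$ chooses $y_i\in\mathbb R$ and receives the payoff $y_i\,BR_i(\mathbf y)-y_i^2/2$. Nobody is their own peer, so $BR_i(\mathbf y)$ does not depend on $y_i$ and is the unique best response. The Nash equilibria are therefore the solutions of (1).

**Assumption 1.** $\displaystyle \bar\beta:=\max_{d\le\bar d}\sum_{k=1}^d|\beta_{k,d}|<1$.

**Proposition 1** (HHS, Proposition 1). *Under Assumption 1, the game has exactly one Nash equilibrium for each $\boldsymbol\alpha\in\mathbb R^n$. This equilibrium is a measurable function of $\boldsymbol\alpha$.*

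*Proof.* See Appendix A.1.

The idea is that if $k$ peers lie at or below some level, and nobody moves by more than $r$, then $k$ peers lie at or below that level plus $r$. It does not matter whether they overtake one another. Negative coefficients can make $BR$ non-monotone, so we apply this observation to each rank before taking the weighted sum.

### 2.2 Quantile Specification

HHS also use a restricted model whose endogenous regressors are $M$ interpolated quantiles of peer outcomes, with coefficients $\beta^1,\dots,\beta^M$. Each quantile is a convex combination of $\tilde y_{i,1},\dots,\tilde y_{i,d_i}$, with weights fixed by $d_i$ and the quantile level. It is set to zero for isolated units. This is a special case of (1), and Assumption 1 then refers to the implied coefficients $\beta_{k,d}$. The results below cover both versions.

## 3 Identification

### 3.1 Main Result

Let $\theta=(\beta^\intercal,\gamma^\intercal,\delta^\intercal)^\intercal$, where $\beta$ collects the peer effect coefficients. Stacking (1) within network $g$ gives

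$$
\mathbf y_g=\mathbf W_g\theta+\boldsymbol\varepsilon_g .
\tag{3}
$$

In row $i$ of $\mathbf W_g$, the entry multiplying $\beta_{k,d}$ is $\tilde y_{i,k,g}$ if $d_{i,g}=d$ and zero otherwise. In the quantile version, these entries are replaced by the $M$ quantiles. The remaining entries are $\boldsymbol x_{i,g}^\intercal$ and $\bar{\boldsymbol x}_{i,g}^\intercal$. Thus $\mathbf W_g$ is observed.

Let $\mathbf X_g$ stack the covariates, and let $\mathbb E_g$ denote expectation under the conditional distribution given $(\mathbf X_g,\mathbf A_g)$. Statements about conditional means hold almost surely. The remaining assumptions are also those of HHS.

**Assumption 2.** For all $i$ and $g$, the conditional mean $\mathbb E_g[\varepsilon_{i,g}]$ exists and equals zero.

**Assumption 3.**

**a.** The conditional law of $\boldsymbol\varepsilon_g$ given $(n_g,\mathbf X_g,\mathbf A_g)$ is $\mathcal F(n_g,\mathbf X_g,\mathbf A_g)$, with $\mathcal F$ common to all networks.

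**b.** The matrix $\displaystyle \mathbf Q:=\operatorname*{plim}_{m\to\infty}\frac1m\sum_{g=1}^m\mathbb E_g[\mathbf W_g]^\intercal\,\mathbb E_g[\mathbf W_g]$ exists and is nonsingular.

**Theorem 1** (HHS, Theorem 1). *Let the data satisfy (1) and Assumptions 1–3. Then $\mathbb E_g[\mathbf y_g]$ and $\mathbb E_g[\mathbf W_g]$ are finite, the limit below exists, and $\theta$ is the unique solution of*

$$
\mathbf Q\,\theta=\operatorname*{plim}_{m\to\infty}\frac1m\sum_{g=1}^m\mathbb E_g[\mathbf W_g]^\intercal\,\mathbb E_g[\mathbf y_g].
\tag{4}
$$

*In particular, $\beta$, $\gamma$, and $\delta$ are identified.*

*Proof.* See Appendix A.2.

The proof rests on the inequality $\|\mathbf y_g\|_\infty\le\bar\beta\|\mathbf y_g\|_\infty+\|\boldsymbol\alpha_g\|_\infty$, which can be read directly from (1). It uses neither Proposition 1 nor Assumption 3a. Assumption 1 serves only to make the conditional means finite, which gives the following extension.

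**Corollary 1.** *Let the data satisfy (1), Assumption 2, and Assumption 3b, and suppose that $\mathbb E_g\|\mathbf y_g\|_\infty<\infty$ for every $g$. Then the conclusions of Theorem 1 hold for any value of $\bar\beta$ and any rule for selecting among equilibria.*

*Proof.* See Appendix A.3.

The corollary does cover cases with multiple equilibria. Take three units, where 1 and 2 name each other and 3 names 1. Let the scalar covariates be $(1,-1,0)$, let $(\beta_{1,1},\gamma,\delta)=(1,1,0)$, and let the errors be $(u,-u,v)$ with mean zero. Then

$$
\mathbf y=(s+1+u,\;\; s,\;\; s+1+u+v)^\intercal
$$

is an equilibrium for every real $s$. Draw $(u,v,s)$ independently from the same distribution in each network, where $s$ has finite mean $\mu$ and may depend on the errors. Then

$$
\mathbb E_g[\mathbf W_g]=
\begin{pmatrix}\mu&1&-1\\ \mu+1&-1&1\\ \mu+1&0&1\end{pmatrix}
$$

has determinant $-(2\mu+1)$. Hence $\theta$ is identified whenever $\mu\ne-1/2$, although there is a continuum of equilibria.

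### 3.2 Comparison to Other Proofs

The equilibrium proof of HHS (their Appendix A.1) assigns an ordering, with a tie-breaking rule, to each of two profiles. It distinguishes whether the orderings agree, then whether the same peer holds rank $k$, and then whether that peer moves up or down. Each of the last two branches uses the pigeonhole principle to find another peer who crosses in the opposite direction. The contraction mapping theorem completes the step.

The shortest related arguments that we know of begin from a Lipschitz bound. Wang et al. (2026, Section 4.1) note that a single interpolated quantile is nonexpansive, and Tchuente (2026, Theorem 2) assumes a Lipschitz peer aggregator. Both then apply the contraction mapping theorem. Adapting either to (1) would shorten the first step of HHS. The resulting route to Theorem 1 would still contain a comparison of two profiles, a fixed-point theorem, and a check that the conditional means exist. Our proof keeps only the last of these and obtains it from the model equation alone.

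The saving lies entirely before the final algebra. The passage from (3) to (4) is that of HHS (their Appendix A.2), who take the conditional means as given there and do not refer back to their equilibrium result. That passage is already immediate, and we do not claim to shorten it. What we shorten is the full argument from the model to identification. As in HHS, the rank condition in Assumption 3b is a hypothesis of the theorem.

## 4 Conclusion

Neither identification nor equilibrium uniqueness in the rank-dependent model requires tracking which peer holds which rank. Identification uses only the fact that each ranked peer outcome is one of the outcomes in the network. Uniqueness uses only a count of the peers below a threshold. Separating the two arguments also shows that the moment condition remains valid with multiple equilibria, provided that outcomes have finite conditional means.

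# APPENDIX

## A Proofs

### A.1 Proof for Proposition 1

Take $\mathbf y,\mathbf y'\in\mathbb R^n$ and put $r=\|\mathbf y-\mathbf y'\|_\infty$. At least $k$ peers $j$ of unit $i$ satisfy $y'_j\le\tilde y'_{i,k}$. Each of them has $y_j\le\tilde y'_{i,k}+r$, so $\tilde y_{i,k}\le\tilde y'_{i,k}+r$. By symmetry $|\tilde y_{i,k}-\tilde y'_{i,k}|\le r$, and (2) gives

$$
\|BR(\mathbf y)-BR(\mathbf y')\|_\infty\le\bar\beta\,\|\mathbf y-\mathbf y'\|_\infty .
\tag{5}
$$

The rest is the iteration of Banach (1922). Two equilibria at distance $r$ satisfy $r\le\bar\beta r$, so they coincide. For existence, set $\mathbf y^0=\mathbf 0$ and $\mathbf y^{t+1}=BR(\mathbf y^t)$. By (5), $\|\mathbf y^{t+1}-\mathbf y^t\|_\infty\le\bar\beta^{\,t}\|\boldsymbol\alpha\|_\infty$. These increments are summable, so the iterates converge, and their limit is a fixed point because $BR$ is continuous. Each iterate is continuous in $\boldsymbol\alpha$, so the limit is measurable. ∎

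### A.2 Proof for Theorem 1

Each ranked peer outcome is an entry of $\mathbf y_g$. At every realization, (1) and Assumption 1 therefore give

$$
\|\mathbf y_g\|_\infty\le\bar\beta\,\|\mathbf y_g\|_\infty+\|\boldsymbol\alpha_g\|_\infty,
\qquad\text{so}\qquad
\|\mathbf y_g\|_\infty\le\frac{1}{1-\bar\beta}\sum_{i=1}^{n_g}|\alpha_{i,g}| .
$$

By Assumption 2, it follows that $\mathbb E_g\|\mathbf y_g\|_\infty<\infty$.

Every entry of $\mathbf W_g$ is either a function of $(\mathbf X_g,\mathbf A_g)$ or at most $\|\mathbf y_g\|_\infty$ in absolute value. We may thus apply $\mathbb E_g$ to (3) term by term, and Assumption 2 yields $\mathbb E_g[\mathbf y_g]=\mathbb E_g[\mathbf W_g]\theta$. Consequently,

$$
\frac1m\sum_{g=1}^m\mathbb E_g[\mathbf W_g]^\intercal\,\mathbb E_g[\mathbf y_g]
=\Big(\frac1m\sum_{g=1}^m\mathbb E_g[\mathbf W_g]^\intercal\,\mathbb E_g[\mathbf W_g]\Big)\theta
\;\xrightarrow{\,p\,}\;\mathbf Q\theta ,
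$$

which is (4). The solution is unique because $\mathbf Q$ is nonsingular. Both $\mathbf Q$ and the right side of (4) are determined by the distribution of the observed data, and hence so is $\theta$. ∎

### A.3 Proof for Corollary 1

The conclusion of the first paragraph of Appendix A.2 is now a hypothesis. The second paragraph uses only that conclusion, equation (3), and Assumptions 2 and 3b. ∎
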